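# Constrained Stochastic Optimization with Feasible Measurements: Minimax Rates under Polynomial Constraints and on the Stability Region

Claude

*Autonomous unpublished manuscript*

**Key Words**—Optimization; stochastic approximation; constraints; feasible measurements; minimax rate; stability region.

**Abstract**—A loss function is to be minimized from $n$ measurements in Gaussian noise, all taken at feasible points. The dimension $p$ is fixed. The loss has $\beta\ge3$ bounded derivatives and grows at least quadratically, with a sufficiently small constant, away from its constrained minimizer. For every infinite compact feasible set defined by polynomial constraints, we show that the minimax error in the loss has exact order $n^{-\rho}$, with $\rho$ rational and $1/2\le\rho\le(\beta-1)/\beta$. The upper end is the exponent for unrestricted measurements. For such sets that are the closure of their interior, we give a geometric condition that is necessary and sufficient for attaining it. On the stability region of discrete-time systems of order $p$, the exponent is $\max\{1/2,(\beta-1)/(\beta-1+\lceil p/2\rceil)\}$.

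## 1. *Introduction*

Stochastic approximation algorithms of the Kiefer–Wolfowitz type, including the simultaneous perturbation algorithm (SPSA) of Spall (1992), learn about a loss function by perturbing the current estimate. When the measurements are made on a real system, the perturbed points must themselves satisfy the constraints. Sadegh (1997) gave a projection SPSA algorithm with this property and studied its convergence when the gradients of the active constraints are linearly independent. In the simulations reported there, accuracy improved when infeasible measurements were allowed. Convergence rates and error bounds were left open. We ask how much accuracy *every* algorithm must lose when it can measure only at feasible points.

Without that restriction, the best error in the loss after $n$ measurements has order $n^{-(\beta-1)/\beta}$ for strongly convex losses with $\beta$ derivatives (Polyak and Tsybakov, 1990). Akhavan *et al.* (2020, 2024) obtain this rate under convex constraints, using measurements in a neighborhood of the feasible set. The sharp dependence on dimension for unrestricted measurements was found by Zhang *et al.* (2026) and Loginov *et al.* (2026). Bandit algorithms such as that of Hazan and Levy (2014) stay feasible, but they require convex sets and give errors of order $n^{-1/2}$ up to logarithms. To our knowledge, the effect of the shape of the feasible set on the exponent has not been determined.

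We work in fixed dimension, with Gaussian noise and with smooth, possibly nonconvex, losses of quadratic growth (Assumption 1, with a small growth constant). There are three main results.

* Every infinite compact set defined by polynomial constraints has a minimax rate $n^{-\rho}$, with $\rho$ rational and no logarithmic factor. No constraint qualification is needed. If the set is the closure of its interior, feasibility leaves the rate unchanged exactly when the set is *thick*, a condition that excludes outward cusps. Otherwise it costs a power of $n$ (Proposition 2).
* For sets whose sharpest cusp has order $m$ (Assumption 2), $\rho=\max\{1/2,(\beta-1)/(\beta-1+m)\}$. For these sets we also find the rate under every tolerance on constraint violation (Proposition 3). The sets considered by Sadegh have $m=1$.
* The stability region of order $p$ has $m=\lceil p/2\rceil$ (Proposition 4). Under the three-derivative assumption usual for SPSA, keeping every trial in this region slows the optimal rate from $n^{-2/3}$ to $n^{-1/2}$ as soon as $p\ge3$.

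The geometric arguments draw on approximation theory. Thickness is the condition associated with local Markov inequalities (Jonsson and Wallin, 1984). Polynomial arcs in cusps were used by Pawłucki and Pleśniak (1986), and interpolation inequalities on cuspidal domains were studied by Bos and Milman (1995). The existence of an exact exponent rests on the finiteness principle of Fefferman (2005).

Section 2 describes an algorithm and reduces the statistical problem to a deterministic one. Section 3 derives the rates, Section 4 treats the stability region, and Section 5 lists open questions.

## 2. *Algorithm and error bounds*

We consider the problem
$$\min_{\theta\in G}L(\theta),$$
where $G\subset\mathbb R^p$ is a known non-empty compact set. Fix an integer $\beta\ge3$. For a function $f$ on $\mathbb R^p$ whose derivatives of order $\beta-1$ are Lipschitz, put $\|f\|=\max_{|\alpha|\le\beta}\operatorname{ess\,sup}|\partial^\alpha f|$. Fix also $\mu>0$.

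*Assumption 1.* $\|L\|\le1$, and there is a $\theta^*\in G$ such that $L(\theta)-L(\theta^*)\ge\mu|\theta-\theta^*|^2$ for all $\theta\in G$.

Measurements are allowed in a compact set $S\supset G$. A measurement at $\theta$ returns $L(\theta)$ plus independent normal noise of mean zero and variance $\sigma^2>0$. A procedure makes at most $n$ measurements, chosen sequentially and possibly at random, and returns $\hat\theta\in G$.

For $0<\delta\le1/8$, let $R_n(G,S)$ be the infimum of the $e\ge0$ for which some procedure satisfies
$$\Pr\{L(\hat\theta)-L(\theta^*)>e\}\le\delta$$
for every $L$ obeying Assumption 1. Feasible measurement corresponds to $R_n(G)=R_n(G,G)$. We write
$$N=\frac{n}{\log(1/\delta)},\qquad b=\frac{\beta-1}{\beta}.$$
Positive constants $c,C$ may change from line to line. They may depend on $G,\beta,\mu,\sigma$, but not on $n,\delta,\varepsilon$ or the function being bounded. The symbol $\asymp$ means equality up to such constants for large $N$ or small $\varepsilon$. Balls $B(x,r)$ are closed.

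The functions that are hard to detect by measurements in $S$ form the set
$$H_\varepsilon=\{h:\|h\|\le1,\ |h|\le\varepsilon\text{ on }S\}.$$
For $a>0$, define
$$d_\varepsilon(x,y)=\sup_{h\in H_\varepsilon}\{h(x)-h(y)\},\qquad 
\Omega_a(\varepsilon)=\sup_{x,y\in G}\{d_\varepsilon(x,y)-a|x-y|^2\}.$$
Clearly $0\le\Omega_a(\varepsilon)\le2\varepsilon$. Moreover,
$$d_\varepsilon(x,y)\le s|x-y|\ \text{ on }G\quad\Longrightarrow\quad\Omega_a(\varepsilon)\le s^2/(4a).\tag{1}$$

The algorithm uses estimates of the quadratic Taylor polynomial $T_xL$ of $L$ at a point $x$. Let $D=(p+1)(p+2)/2$. The set $\{T_xh:h\in H_\varepsilon\}$ spans the $D$-dimensional space of quadratics, and it is compact by the Arzelà–Ascoli theorem. Choose $h_1,\dots,h_D\in H_\varepsilon$ maximizing $|\det(T_xh_1,\dots,T_xh_D)|$, and write
$$T_xf=\sum_i\lambda_i(f)\,T_xh_i .$$
By Cramer's rule, $|\lambda_i|\le1$ on $H_\varepsilon$. Hence $|\lambda_i(f)|\le\|f\|+\varepsilon^{-1}\max_S|f|$.

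Apply the Hahn–Banach theorem to the subspace of pairs $(f,f|_S)$, and then the Riesz representation theorem. This gives a signed measure $\nu_i$ on $S$ with
$$|\nu_i|(S)\le1/\varepsilon,\qquad\Big|\lambda_i(f)-\int f\,d\nu_i\Big|\le\|f\|\quad\text{for all }f.\tag{2}$$
Draw a point from the normalization of $|\nu_i|$, measure there, and multiply by $|\nu_i|(S)$ and by the sign of $\nu_i$ at that point. (If $\nu_i=0$, use zero.) The result is unbiased for $\int L\,d\nu_i$ and is sub-Gaussian with variance parameter $(1+\sigma^2)/\varepsilon^2$.

Put $K=12(p+2)$. Let $\hat\lambda_i$ be the average of $\lceil2(1+\sigma^2)\varepsilon^{-2}\log(4KD/\delta)\rceil$ independent such values. Our estimate of $T_xL$ is $Q=\sum_i\hat\lambda_iT_xh_i$.

Now let $s=\varepsilon^{1/(p+2)}$ and $r=s^{1/3}$. The algorithm has two phases.

1. Take an $s$-net of $G$ with $J\le Cs^{-p}$ points. Measure each point $\lceil2\sigma^2s^{-2}\log(4J/\delta)\rceil$ times, and let $\hat\theta_0$ be the point with the least average.
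2. For $k=0,\dots,K-1$, round $\hat\theta_k$ to the nearest point $x_k$ of a fixed finite $\varepsilon$-net of $G$. Form the estimate $Q_k$ of $T_{x_k}L$ from new measurements, and let $\hat\theta_{k+1}$ minimize $Q_k$ on $G\cap B(\hat\theta_0,r)$.

Ties are broken lexicographically, and the output is $\hat\theta_K$. All measurements lie in $S$.

*Proposition 1.* Let $G\subset S\subset B_0$, where $B_0$ is a ball. There are $\mu_0,C_1>0$, depending only on $p,\beta,\sigma,B_0$, such that for $\mu\le\mu_0$,
$$\frac1{80}\,\Omega_{10^6p\mu}\Big(\frac{\sigma}{2\sqrt N}\Big)\le R_n(G,S)\le8D\,\Omega_{\mu/(8D)}\Big(\frac{C_1}{\sqrt N}\Big)+\frac{4C_1^2}N,$$
provided that $N$ exceeds a threshold depending only on $p,\beta,\sigma,B_0,\mu$.

*Proof of the upper bound.* Run the algorithm with $\varepsilon=C_1/\sqrt N$. The second phase uses at most $n/2$ measurements if $C_1$ and $N$ are large. The first uses $O(\varepsilon^{-1}\log(1/(\varepsilon\delta)))$, which is at most $n/2$ for large $N$.

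By (2) and a union bound, with probability at least $1-\delta$ all averages in the first phase have error at most $s$, and $|\hat\lambda_i-\lambda_i(L)|\le2$ throughout the second. We work on this event.

Put $E_k=L(\hat\theta_k)-L(\theta^*)$ and $t_k=|\hat\theta_k-\theta^*|$, so that $\mu t_k^2\le E_k$. For large $N$ we have $E_0\le(2+\sqrt p)s\le\mu r^2$. Thus $\theta^*\in B(\hat\theta_0,r)$, and $t_k\le2r$ for all $k$.

At step $k$, let $f=\sum_i(\hat\lambda_i-\lambda_i(L))h_i$. Then $f/(2D)\in H_\varepsilon$ and $Q_k=T_{x_k}(L+f)$. On the segment from $\theta^*$ to $\hat\theta_{k+1}$, Taylor's formula gives
$$|\nabla(L+f-Q_k)|\le C(\varepsilon+t_k+t_{k+1})^2\le Cr(\varepsilon+t_k+t_{k+1}).$$
Since $Q_k(\hat\theta_{k+1})\le Q_k(\theta^*)$, it follows with $a=\mu/(8D)$ that
$$E_{k+1}\le2D\{\Omega_a(\varepsilon)+at_{k+1}^2\}+Cr(\varepsilon^2+t_k^2+t_{k+1}^2).$$
For small $r$ this implies
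$$E_{k+1}\le4D\,\Omega_a(\varepsilon)+\varepsilon^2+r^{1/2}E_k.$$
As $r^{1/2}\le1/2$, $r^{K/2}=\varepsilon^2$ and $E_0\le2$, we obtain $E_K\le8D\,\Omega_a(\varepsilon)+4\varepsilon^2$.

*Proof of the lower bound.* Put $\varepsilon=\sigma/(2\sqrt N)$, $\kappa=10^{-6}/p$ and $a=\mu/\kappa$. Fix $h\in H_\varepsilon$, and let
$$\omega=\max_{x,y\in G}\{h(x)-h(y)-a|x-y|^2\}.$$
It suffices to show that $R_n(G,S)\ge\omega/80$ when $\omega>0$.

Let $x,y$ attain the maximum. Put $\Delta=(\omega/a+|x-y|^2)^{1/2}$ and $g=(h-h(x))/(2a)$. Then
$$|x-y|\le\Delta,\qquad g(x)-g(y)=\tfrac12\Delta^2,\qquad|g(z)|\le\tfrac12(\Delta^2+|z-x|^2)\ \text{ on }G.\tag{3}$$
Define $F_v^\pm(z)=|z-v|^2\pm g(z)$ and $\gamma=\Delta^2/40$. An *$e$-minimizer* is a point of $G$ where a function is within $e$ of its minimum on $G$. We look for a $v$ such that $F_v^+$ and $F_v^-$ both have quadratic growth but have no common approximate minimizer.

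First, for at least one of the points $v_j=x+j(y-x)/4$, $0\le j\le4$, there is no common $\gamma$-minimizer. Suppose instead that $z_j$ is one for each $j$. Adding
$$F^+_{v_j}(z_j)\le F^+_{v_j}(z_{j+1})+\gamma,\qquad F^-_{v_{j+1}}(z_{j+1})\le F^-_{v_{j+1}}(z_j)+\gamma$$
gives
$$g(z_j)-g(z_{j+1})\le\gamma+\tfrac14(z_j-z_{j+1})\cdot(x-y).$$
Comparing $z_0$ with $x$ for both signs gives $|z_0-x|^2+|g(z_0)-g(x)|\le\gamma$, and likewise for $z_4$ and $y$. Summation yields the contradiction
$$\tfrac12\Delta^2\le6\gamma+\tfrac14(\Delta+2\sqrt\gamma)\Delta<0.48\Delta^2.$$
Move the origin to a point $v_j$ with no common $\gamma$-minimizer. Then $|x|\le\Delta$.

Next, for $0\le t\le1/4$ and $|w|\le\Delta$, consider
$$\Phi^\pm_{t,w}(z)=(1-t)|z|^2\pm g(z)-2w\cdot z .$$
By (3), this function is at least $|z|^2/4-3\Delta|z|-\Delta^2$ on $G$ and at most $3\Delta^2$ at $x$. Its $\Delta^2$-minimizers therefore satisfy $|z|\le14\Delta$.

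Let $B'=B(0,\Delta/5000)$ and $v\in B'$. Since $F_v^\pm=\Phi^\pm_{0,v}+|v|^2$, a $\gamma/2$-minimizer of $F_v^\pm$ minimizes $F_0^\pm$ to within $\gamma/2+56\Delta|v|\le\gamma$. Hence $F_v^+$ and $F_v^-$ have no common $\gamma/2$-minimizer.

Let $A_\pm$ be the compact set of $v\in B'$ for which $F_v^\pm$ has quadratic growth on $G$ with constant $\kappa$. Fix a sign. For $|w|\le\Delta/5000-14\kappa\Delta$, choose a minimizer $z_w$ of $\Phi^\pm_{\kappa,w}$ and set $v(w)=w+\kappa z_w$. Then
$$F^\pm_{v(w)}(z)=\Phi^\pm_{\kappa,w}(z)+\kappa|z-z_w|^2+\text{const},$$
so $v(w)\in A_\pm$.

Comparing two minimizers gives $(w-w')\cdot(z_w-z_{w'})\ge0$, and hence $|v(w)-v(w')|\ge|w-w'|$. The ball of admissible $w$ is thus the image of a subset of $A_\pm$ under a 1-Lipschitz map. Therefore
$$\operatorname{vol}A_\pm\ge(1-0.07/p)^p\operatorname{vol}B'>\tfrac12\operatorname{vol}B',$$
and we may choose $v\in A_+\cap A_-$.

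Finally, let $\chi_0$ be a fixed smooth compactly supported function equal to one on $B_0$, and set
$$L^\pm(z)=a\chi_0(z)|z-v|^2\pm h(z)/2.\tag{4}$$
For large $N$ we have $\Delta^2\le2\varepsilon/a\le1$, so $v$ is within distance one of $B_0$. Thus $\|L^\pm\|\le1$ if $\mu_0$ is small. On $G$, $L^\pm$ equals $aF_v^\pm$ up to a constant. Both losses therefore satisfy Assumption 1. Since $a\gamma/2\ge\omega/80$, they have no common $\omega/80$-minimizer.

The two losses differ by at most $\varepsilon$ on $S$. For any procedure, the Kullback–Leibler divergence between the two laws of the data is at most $n\varepsilon^2/(2\sigma^2)=\frac18\log(1/\delta)$. The two error probabilities of any test then sum to at least $\frac12\delta^{1/8}>2\delta$ (Tsybakov, 2009, Lemma 2.6). No procedure can therefore return an $\omega/80$-minimizer with probability $1-\delta$ under both losses. □

*Remark 1.* Proposition 1 is a tool, and its ingredients have precedents. Moduli of continuity were used to describe statistical rates by Donoho and Liu (1991), and in convex optimization by Chatterjee *et al.* (2016). The determinant argument is Auerbach's, and (2) is the usual duality of optimal recovery (Micchelli and Rivlin, 1977). The volume argument is a form of Jensen's lemma (Crandall *et al.*, 1992).

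## 3. *Convergence rates and the geometry of the constraints*

In this section $a>0$ is fixed, and constants may depend on it. We use two elementary facts.

First, suppose that the derivatives of order $k$ of $f$ are bounded by a constant on a ball of radius $\ell$, and that $|f|\le e$ on a sub-ball of radius $c\ell$. Then, on the whole ball,
$$|\partial^\alpha f|\le C\ell^{-|\alpha|}(e+\ell^k),\qquad|\alpha|<k.\tag{5}$$
To see this, replace $f$ by its Taylor polynomial of degree $k-1$, rescale, and use the equivalence of norms on polynomials of that degree.

Second, fix a smooth $\chi$ with values in $[0,1]$, equal to one on $B(0,1/2)$ and to zero outside $B(0,1)$. There is a $c_0\in(0,1]$ such that
$$h_{x,u,\ell}(z)=c_0\,\ell^{\beta-1}\,u\cdot(z-x)\,\chi\big((z-x)/\ell\big)\tag{6}$$
has norm at most one whenever $|u|=1$ and $0<\ell\le1$.

For a compact set $X$ and $x\in X$, define the relative width
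$$\tau(x,r)=\frac1r\min_{|u|=1}\ \max_{y\in X\cap B(x,r)}|u\cdot(y-x)|.$$
We call $X$ *thick* if $\tau$ is bounded away from zero over $x\in X$ and $0<r\le1$.

*Lemma 1.* For small $\varepsilon$, the following hold.

(i) If $G$ contains an arc, then $\Omega_a(\varepsilon)\ge c\varepsilon^{2b}$ for every $S$.

(ii) If $S$ is thick, then $\Omega_a(\varepsilon)\le C\varepsilon^{2b}$.

*Proof.* Put $\ell=\varepsilon^{1/\beta}$. For (i), take points $x$ and $x+su$ on the arc, with $|u|=1$ and $s=c_0\ell^{\beta-1}/(2a)$. The function (6) belongs to $H_\varepsilon$ and gives $\Omega_a(\varepsilon)\ge c_0^2\ell^{2\beta-2}/(4a)$.

For (ii), let $h\in H_\varepsilon$. Put $M_0=M_\beta=\varepsilon$ and
$$M_j=\ell^j\max_{|\alpha|=j}\max_S|\partial^\alpha h|,\qquad0<j<\beta.$$
Let $f$ be a derivative of $h$ of order $j-1$, let $x\in S$, and let $0<t\le1$. By thickness, some $y\in S\cap B(x,t\ell)$ satisfies $|\nabla f(x)\cdot(y-x)|\ge ct\ell|\nabla f(x)|$. Expanding $f(y)$ about $x$ gives
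$$M_j\le C\Big(t^{-1}M_{j-1}+\sum_{i=j+1}^\beta t^{i-j}M_i\Big).$$

For $\Lambda>1$, take $W_i=\Lambda^{i(2\beta-i)}$ and $t=\Lambda^{-2(\beta-j)}$. Then $t^{i-j}W_i=\Lambda^{-(i-j)^2}W_j$, and so
$$M_j/W_j\le(C\beta/\Lambda)\max_iM_i/W_i,\qquad0<j<\beta.$$
For a fixed large $\Lambda$, the maximum must be attained at $i=0$ or $i=\beta$. Hence $M_j\le C\varepsilon$ for all $j$.

Taylor's formula now gives $|h(x)-h(y)|\le C\varepsilon|x-y|/\ell$ for $x,y\in S$ with $|x-y|\le\ell$. For more distant pairs the same bound follows from $|h|\le\varepsilon$. Since $\varepsilon/\ell=\varepsilon^b$, (1) completes the proof. □

Taking $S$ to be a ball gives the benchmark for unrestricted measurements. If $G$ contains an arc and $\mu$ is small, then $R_n(G,S)\asymp N^{-b}$, whatever the shape of $G$. Any slower rate below is therefore caused by the requirement that measurements be feasible.

A set is *semialgebraic* if it is a finite union of sets defined by finitely many polynomial equations and inequalities. For $m\ge1$, write
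$$\rho_m=\max\Big\{\frac12,\ \frac{\beta-1}{\beta-1+m}\Big\}.$$

*Proposition 2.* Let $G$ be an infinite compact semialgebraic set. For each integer $\beta\ge3$ there is a rational number $\rho=\rho(G,\beta)$ such that, for every sufficiently small $\mu>0$,
$$R_n(G)\asymp N^{-\rho}.$$
Moreover:

(i) There is an integer $m\ge1$, depending only on $G$, such that $\rho_m\le\rho\le b$ for all $\beta$. In particular, $\rho\to1$ as $\beta\to\infty$.

(ii) If $G$ is the closure of its interior, then $\rho=b$ if and only if $G$ is thick.

The proof uses the following known results.

(A) *Semialgebraic sets and functions* (Bochnak *et al.*, 1998). Sets and functions defined by first-order formulas in polynomial inequalities are semialgebraic. An infinite semialgebraic set contains an arc. The graph of a semialgebraic function lies in the zero set of a nonzero polynomial. As $t\downarrow0$, a nonnegative semialgebraic function of $t$ either is eventually zero or is asymptotic to $Ct^e$ with $C>0$ and $e$ rational.

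(B) *Whitney extension* (Stein, 1970, Chapter VI). Call a family of polynomials $P_z$ of degree at most $\beta-1$, indexed by finitely many points, a *unit field* if
$$|\partial^\alpha P_z(z)|\le1,\qquad|\partial^\alpha(P_z-P_{z'})(z)|\le|z-z'|^{\beta-|\alpha|}\qquad(|\alpha|<\beta).$$
There is a $C=C(p,\beta)\ge1$ such that every unit field consists of the Taylor polynomials of some $f$ with $\|f\|\le C$. Conversely, the Taylor polynomials of any $f$ with $\|f\|\le1/C$ form a unit field.

(C) *Finiteness principle* (Fefferman, 2005, in the form of Fefferman *et al.*, 2016, Theorem 3(B)). There are $k^\#$ and $C^\#$, depending only on $p$ and $\beta$, with the following property. Let $I(z)\subset\mathbb R$ be closed and convex for each $z\in\mathbb R^p$. Suppose that on every set of at most $k^\#$ points, the conditions $f(z)\in I(z)$ can be met with $\|f\|\le1$. Then they can be met everywhere with $\|f\|\le C^\#$.

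(D) *Uniformization* (Bierstone and Milman, 1988, Theorem 0.1). A compact semialgebraic set is the image of a compact real analytic manifold under a real analytic map.

*Proof of Proposition 2.* Here $S=G$. We first replace $d_\varepsilon$ by a semialgebraic function.

Given $x,y\in G$, call $(s,s')\in[-\varepsilon,\varepsilon]^2$ *admissible* if, for all $z_1,\dots,z_{k^\#}\in G$, there is a unit field on $\{x,y,z_1,\dots,z_{k^\#}\}$ with
$$P_x(x)=s,\qquad P_y(y)=s',\qquad|P_{z_i}(z_i)|\le\varepsilon\quad\text{for all }i.$$
Let $d_\varepsilon^\#(x,y)$ be the supremum of $s-s'$ over admissible pairs.

If $h\in H_\varepsilon$, then $(h(x),h(y))/C$ is admissible by (B). Conversely, let $(s,s')$ be admissible. Take $I(x)=\{s\}$, $I(y)=\{s'\}$, $I(z)=[-\varepsilon,\varepsilon]$ elsewhere on $G$, and $I(z)=\mathbb R$ outside $G$. By (B) and (C), after scaling, some $f$ meets all these conditions and has $f/C\in H_\varepsilon$. Thus $d_\varepsilon^\#/C\le d_\varepsilon\le Cd_\varepsilon^\#$.

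Defining $\Omega^\#$ from $d^\#$ in the same way as $\Omega$ from $d$, we obtain
$$C^{-1}\Omega^\#_{Ca}(\varepsilon)\le\Omega_a(\varepsilon)\le C\,\Omega^\#_{a/C}(\varepsilon).\tag{7}$$
By (A), $\Omega_a^\#(\varepsilon)$ is semialgebraic in $(a,\varepsilon)$. By Lemma 1(i), it is positive. For each $a$, therefore, $\Omega_a^\#(\varepsilon)\asymp\varepsilon^{e(a)}$ with $e(a)$ rational.

Take a nonzero polynomial $\Pi$ with $\Pi(a,\varepsilon,\Omega_a^\#(\varepsilon))=0$. For all but finitely many $a$, the polynomial $\Pi(a,\cdot,\cdot)$ is nonzero. Two of its distinct monomials must then have the same order in $\varepsilon$, so that $i+je(a)=i'+j'e(a)$, where $j\ne j'$ and all four integers are bounded by the degree of $\Pi$. Hence $e$ takes finitely many values.

The function $e$ is also nondecreasing, because $\Omega_a^\#$ is nonincreasing in $a$. So it equals a constant $2\rho$ for all small $a$. By (7), $\Omega_a(\varepsilon)\asymp\varepsilon^{2\rho}$ for all small $a$. The bounds $c\varepsilon^{2b}\le\Omega_a(\varepsilon)\le2\varepsilon$ give $1/2\le\rho\le b$, and Proposition 1 gives $R_n(G)\asymp N^{-\rho}$.

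*Proof of (i).* Let $Z$ be the closure of
$$\{(y,u,s):y\in G,\ |u|=1,\ s>0,\ y+su\in G\}.$$
It is compact and semialgebraic. By (D), $Z=\psi(X)$ for a compact analytic manifold $X$ and an analytic map $\psi$. Discard the components of $X$ on which the coordinate $s\circ\psi$ vanishes identically. The remaining components still cover the part of $Z$ where $s>0$.

By analyticity and compactness, the vanishing order of $s\circ\psi$ is everywhere at most some integer $m\ge1$, which does not depend on $\beta$. Work in finitely many relatively compact charts. On a coordinate ball of small radius $\ell$, the Taylor polynomial of $s\circ\psi$ of degree $m$ has maximum modulus at least $c\ell^m$, uniformly in the center. By equivalence of norms, its modulus is at least half this maximum on a sub-ball of radius $c\ell$. The remainder is $O(\ell^{m+1})$. Hence $|s\circ\psi|\ge c\ell^m$ on that sub-ball.

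For $h\in H_\varepsilon$, define
$$q(y,u,s)=\int_0^1u\cdot\nabla h(y+tsu)\,dt.$$
The derivatives of $q\circ\psi$ up to order $\beta-1$ are bounded uniformly in $h$. On $Z$ we have $|sq|=|h(y+su)-h(y)|\le2\varepsilon$.

Take $\ell=\varepsilon^{1/(\beta-1+m)}$. Then $|q\circ\psi|\le C\ell^{\beta-1}$ on the sub-ball, and hence on the whole ball by (5) with $k=\beta-1$. Thus $d_\varepsilon(x,y)\le C\ell^{\beta-1}|x-y|$ on $G$. By (1), $\rho\ge(\beta-1)/(\beta-1+m)$.

*Proof of (ii).* Thickness implies $\rho=b$ by Lemma 1. Conversely, suppose that $\rho=b$. Fix a small $a$, so that $\Omega_a(\varepsilon)\le C\varepsilon^{2b}$. We show that thinness at one scale then forces thinness at a much smaller scale.

Let $\tau(x,r)\le\zeta$, where $r\le1$ and $\zeta$ is small, and let $u$ be a minimizing direction. Then $h_{x,u,r}\in H_\varepsilon$ with $\varepsilon=\zeta r^\beta$. Put $r'=\varepsilon^b=\zeta^br^{\beta-1}\le r/2$. For $y\in G\cap B(x,r')$,
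$$c_0r^{\beta-1}|u\cdot(y-x)|\le\Omega_a(\varepsilon)+ar'^2\le Cr'^2 .$$
Consequently,
$$\tau(x,r')\le C\zeta^b,\qquad r'\le\zeta^br^2.$$
For any fixed $j$ and all sufficiently small $\zeta$, this step can be repeated $j$ times. It produces a radius $r_j\le\zeta^{b2^{j-1}}$ with $\tau(x,r_j)\le C_j\zeta^{b^j}<1$. In particular, $B(x,r_j)\not\subset G$.

Suppose now that $G$ is not thick, and define for $0<\zeta<1$
$$\phi(\zeta)=\sup\{\operatorname{dist}(x,\mathbb R^p\setminus G):x\in G,\ \tau(x,r)\le\zeta\text{ for some }0<r\le1\}.$$
This function is semialgebraic, and we have shown that it tends to zero faster than every power of $\zeta$. By (A), it vanishes for small $\zeta$.

On the other hand, there are $x$ and $r$ with $\tau(x,r)\le\zeta/4$. Since $G$ is the closure of its interior, there is an interior point $x'$ with $|x'-x|\le\zeta r/4$. Then $\tau(x',r/2)\le\zeta$, so $\phi(\zeta)>0$. This is a contradiction. □

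We next compute the exponent under a condition that does not require polynomial constraints.

*Assumption 2.* For some real $m\ge1$, the following hold.

(i) Every $x\in G$ is the initial point $\varphi_x(0)$ of a polynomial arc with $B(\varphi_x(t),ct^m)\subset G$ for $0\le t\le1$. The constant $c$, and bounds on the degree and coefficients of the arcs, are independent of $x$.

(ii) There are $x^\circ\in G$ and a unit vector $u$ such that $|u\cdot(y-x^\circ)|\le C|y-x^\circ|^m$ for all $y\in G$.

Part (i) says that no cusp is sharper than order $m$, and part (ii) says that this order occurs. The assumption is preserved by invertible affine maps. Let $G^\eta$ denote the set of points within distance $\eta$ of $G$.

*Proposition 3.* Let $G$ satisfy Assumption 2, and let $\mu$ be sufficiently small. Then $R_n(G)\asymp N^{-\rho_m}$. More generally, uniformly in $0\le\eta\le1$ and with $1/0=\infty$,
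$$R_n(G,G^\eta)\asymp\min\Big\{N^{-\rho_m},\ \max\Big(\frac1{N\eta^2},\ N^{-b}\Big)\Big\}.\tag{8}$$

*Proof.* Let $S=G^\eta$. Define a length $\ell$ and a width $w$ by
$$w=\max\{\ell^m,\min(\eta,\ell)\},\qquad\ell^{\beta-1}w=\varepsilon.$$
For small $\varepsilon$ we have $\ell^m\le w\le\ell$, and
$$\ell^{\beta-1}=\min\{\varepsilon^{(\beta-1)/(\beta-1+m)},\ \max(\varepsilon/\eta,\ \varepsilon^b)\}.$$
By Proposition 1, it suffices to show that $\Omega_a(\varepsilon)\asymp\min(\varepsilon,\ell^{2\beta-2})$, uniformly in $\eta$.

Let $h\in H_\varepsilon$ and $x\in G$. For $\ell\le t\le2\ell$, the set $S$ contains the ball of radius $cw$ about $\varphi_x(t)$. By (5),
$$|\nabla h(\varphi_x(t))|\le C(\varepsilon+w^\beta)/w\le C\ell^{\beta-1}.$$
The function $t\mapsto\nabla h(\varphi_x(t))$ has a bounded derivative of order $\beta-1$. Applying (5) to it on $[0,2\ell]$ gives $|\nabla h(x)|\le C\ell^{\beta-1}$.

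The Hessian is also small on $G$. Indeed, (5) at $\varphi_x(t)$ and the Lipschitz continuity of $\nabla^2h$ give $|\nabla^2h(x)|\le C(\varepsilon t^{-2m}+t)$. With $t=\varepsilon^{1/(2m+1)}$, this tends to zero uniformly.

Only pairs with $a|x-y|^2\le2\varepsilon$ contribute to $\Omega_a(\varepsilon)$. For such pairs and small $\varepsilon$, Taylor's formula therefore gives
$$|h(x)-h(y)|\le C\ell^{\beta-1}|x-y|+\tfrac12a|x-y|^2 .$$
Hence $\Omega_a(\varepsilon)\le C\ell^{2\beta-2}$. Together with $\Omega_a(\varepsilon)\le2\varepsilon$, this is the upper bound.

For the lower bound, put $t=w^{1/m}\ge\ell$ and $z_0=\varphi_{x^\circ}(t)$. We claim that $|u\cdot(z-z_0)|\le Cw$ for $z\in S\cap B(z_0,\ell)$. If $\eta\ge\ell$, this holds because $w=\ell$. Otherwise $z$ is within $\eta\le w$ of some $y\in G$. Both $y$ and $z_0$ are within $Ct$ of $x^\circ$, so the claim follows from Assumption 2(ii).

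Thus $h_{z_0,u,\ell}/C\in H_\varepsilon$. Let $s$ be a sufficiently small constant multiple of $\min(w,\ell^{\beta-1})$. By Assumption 2(i), both $z_0$ and $z_0+su$ lie in $G$. Therefore
$$\Omega_a(\varepsilon)\ge c\ell^{\beta-1}s-as^2\ge c\min(\varepsilon,\ell^{2\beta-2}).\qquad\square$$

*Remark 2.* Suppose, as in Sadegh (1997), that $G$ is bounded and is given by continuously differentiable inequality constraints whose active gradients are linearly independent. At each boundary point, some direction strictly decreases all active constraints. By continuity and compactness, every point of $G$ is then the vertex of a cone of fixed size inside $G$. Assumption 2 holds with $m=1$ and straight arcs. Feasible measurements therefore attain the unrestricted rate $N^{-b}$, without convexity or strict complementarity.

*Remark 3.* The planar cusp $\{0\le\theta_1\le1,\ |\theta_2|\le\theta_1^m\}$ satisfies Assumption 2. Use the arcs $(\theta_1+t/4,\theta_2)$ when $\theta_1\le1/2$, interior cones elsewhere, and $x^\circ=0$. Letting $m$ range over the rationals in $[1,\infty)$ shows that every rational number in $[1/2,b]$ occurs as an exponent in Proposition 2.

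*Remark 4.* The function used for the lower bound in Proposition 3 has Hessian $O(\ell^{\beta-2})$. The corresponding losses (4) are therefore strongly convex on $B_0$ for large $N$, so (8) cannot be improved by assuming a convex loss. As is usual for minimax bounds, these losses depend on $N$.

## 4. *Illustrative example*

Suppose that a controller is tuned on line and that no trial may place a closed-loop pole outside a prescribed disc centered at the origin. For state feedback in a controllable single-input system, the gain is an invertible affine function of the coefficients of the characteristic polynomial
$$A_\theta(z)=z^p+\theta_1z^{p-1}+\dots+\theta_p .$$
Changing the radius of the disc only rescales these coefficients. The feasible set is therefore an affine image of
$$G_p=\{\theta\in\mathbb R^p:\text{all zeros of }A_\theta\text{ satisfy }|z|\le1\}.$$
Stability regions are known to be singular at multiple poles (Arnold, 1983), and optimized designs often have such poles (see e.g. Blondel *et al.*, 2012).

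*Proposition 4.* The set $G_p$, and every invertible affine image of it, satisfies Assumption 2 with $m=\lceil p/2\rceil$. Hence, for every integer $\beta\ge3$ and sufficiently small $\mu$, (8) holds and
$$R_n(G_p)\asymp N^{-\rho},\qquad\rho=\max\Big\{\frac12,\ \frac{\beta-1}{\beta-1+\lceil p/2\rceil}\Big\}.$$

*Proof.* Write $A=A_\theta$, $A^*(z)=z^pA(1/z)$ and $w=z+1/z$. The polynomials $zA+A^*$ and $zA-A^*$ are monic, with symmetric and antisymmetric coefficients respectively. They therefore factor as
$$\begin{aligned}
p=2m:&\quad zA+A^*=(z+1)z^mU(w),& zA-A^*&=(z-1)z^mV(w),\\
p=2m-1:&\quad zA+A^*=z^mU(w),& zA-A^*&=(z^2-1)z^{m-1}V(w),
\end{aligned}$$
where $U$ and $V$ are real and monic, of degrees $m$ and $p-m$. The map from $\theta$ to their $p$ non-leading coefficients is affine and injective, and hence invertible.

We use the discrete Hermite–Biehler criterion (Schüssler, 1976; Soong and Juang, 1984). It states that all zeros of $A$ lie in $|z|<1$ if and only if the zeros of $zA+A^*$ and $zA-A^*$ are simple, lie on the unit circle and alternate. Equivalently,
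$$U(w)=\prod_{j\text{ odd}}(w-w_j),\qquad V(w)=\prod_{j\text{ even}}(w-w_j),\qquad2>w_1>\dots>w_p>-2.$$
By taking limits, every point of $G_p$ has such a representation with weak inequalities.

To verify Assumption 2(i), move the zeros according to
$$w_j(t)=(1-t)w_j+t\Big(2-\frac{4j}{p+1}\Big).$$
The coefficients of $U$ and $V$ then follow a polynomial arc of degree at most $m$, with uniformly bounded coefficients.

Put $s=t/(p+1)$, with $t>0$. Consecutive terms of $2,w_1(t),\dots,w_p(t),-2$ differ by at least $4s$. The polynomial that vanishes at $w_j(t)$ thus takes values of opposite signs, and of modulus at least $s^m$, at $w_j(t)\pm s$. A change of size $cs^m$ in the non-leading coefficients preserves these signs, and so leaves a zero in each of these intervals. By counting degrees, these are all the zeros, and they still alternate. The perturbed point therefore lies in $G_p$.

For Assumption 2(ii), let $\theta^\circ$ correspond to $A=(z-1)^p$, for which all $w_j=2$. The quantities $U(2)$ and $\sum_{j\text{ odd}}(2-w_j)$ are nonconstant affine functions of $\theta$ that vanish at $\theta^\circ$. On $G_p$,
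$$0\le U(2)=\prod_{j\text{ odd}}(2-w_j)\le\Big(\sum_{j\text{ odd}}(2-w_j)\Big)^m\le C|\theta-\theta^\circ|^m.$$
This is the required bound, with $u$ the normalized gradient of $\theta\mapsto U(2)$. □

Table 1 gives some values. Feasibility leaves the rate unchanged for systems of order one or two, and costs a power of $n$ for every higher order. When $p\ge2\beta-3$, the exponent is $1/2$, the least possible for any feasible set.

Table 1. Minimax exponent $\rho$ for the error in the loss on the stability region

| | Unrestricted measurements | $p=1,2$ | $p=3,4$ | $p=5,6$ | $p\ge7$ |
|---|---|---|---|---|---|
| $\beta=3$ | 2/3 | 2/3 | 1/2 | 1/2 | 1/2 |
| $\beta=4$ | 3/4 | 3/4 | 3/5 | 1/2 | 1/2 |
| $\beta=5$ | 4/5 | 4/5 | 2/3 | 4/7 | 1/2 |

Formula (8) also shows how far the constraint must be relaxed to recover the lost accuracy. For $\beta=3$ and $p\ge3$, a tolerance of order $N^{-1/4}$ in the coefficients does not improve the rate. A tolerance of order $N^{-1/6}$ is necessary and sufficient for the unrestricted rate.

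## 5. *Concluding remarks*

For smooth losses of quadratic growth in Gaussian noise, the geometry of a compact semialgebraic feasible set determines the minimax rate under feasible measurements. The regular constraints of Sadegh (1997) cost at most a constant factor. Among semialgebraic sets that are the closure of their interior, thickness is the exact condition for this, and the stability region fails it from order three onward.

The results concern worst-case numbers of measurements in fixed dimension. We have not optimized the dependence of the constants on $p$. The algorithm of Section 2 uses a grid search and global minimization of quadratics, and no claim is made about its computing time or about the rate of the projection SPSA recursion itself.

Three questions remain open. One is whether a simple recursion, taking differences where the set is wide and extrapolating them along an arc, attains (8). Another is whether $\rho(G,\beta)$ has an explicit formula for all semialgebraic sets. The third is which condition replaces thickness when equality constraints are present.

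## *References*

Akhavan, A., Pontil, M. and Tsybakov, A. B. (2020) Exploiting higher order smoothness in derivative-free optimization and continuous bandits. *Adv. Neural Inf. Process. Syst.* **33**.

Akhavan, A., Chzhen, E., Pontil, M. and Tsybakov, A. B. (2024) Gradient-free optimization of highly smooth functions: improved analysis and a new algorithm. *J. Mach. Learn. Res.* **25**(370), 1–50.

Arnold, V. I. (1983) *Geometrical Methods in the Theory of Ordinary Differential Equations.* Springer, New York.

Bierstone, E. and Milman, P. D. (1988) Semianalytic and subanalytic sets. *Publ. Math. IHÉS* **67**, 5–42.

Blondel, V. D., Gürbüzbalaban, M., Megretski, A. and Overton, M. L. (2012) Explicit solutions for root optimization of a polynomial family with one affine constraint. *IEEE Trans. Autom. Control* **57**, 3078–3089.

Bochnak, J., Coste, M. and Roy, M.-F. (1998) *Real Algebraic Geometry.* Springer, Berlin.

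Bos, L. P. and Milman, P. D. (1995) Sobolev–Gagliardo–Nirenberg and Markov type inequalities on subanalytic domains. *Geom. Funct. Anal.* **5**, 853–923.

Chatterjee, S., Duchi, J., Lafferty, J. and Zhu, Y. (2016) Local minimax complexity of stochastic convex optimization. *Adv. Neural Inf. Process. Syst.* **29**.

Crandall, M. G., Ishii, H. and Lions, P.-L. (1992) User's guide to viscosity solutions of second order partial differential equations. *Bull. Amer. Math. Soc.* **27**, 1–67.

Donoho, D. L. and Liu, R. C. (1991) Geometrizing rates of convergence, II. *Ann. Statist.* **19**, 633–667.

Fefferman, C. (2005) A sharp form of Whitney's extension theorem. *Ann. Math.* **161**, 509–577.

Fefferman, C., Israel, A. and Luli, G. K. (2016) Finiteness principles for smooth selection. *Geom. Funct. Anal.* **26**, 422–477. Theorem numbering follows arXiv:1511.04804.

Hazan, E. and Levy, K. Y. (2014) Bandit convex optimization: towards tight bounds. *Adv. Neural Inf. Process. Syst.* **27**.

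Jonsson, A. and Wallin, H. (1984) *Function Spaces on Subsets of* $\mathbb R^n$. Harwood, London.

Loginov, T., Dvinskikh, D., Tupitsa, N., Osmanov, O., Dorn, Y. and Gasnikov, A. (2026) Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions. arXiv:2610.05517.

Micchelli, C. A. and Rivlin, T. J. (1977) A survey of optimal recovery. In *Optimal Estimation in Approximation Theory*, Plenum, New York, pp. 1–54.

Pawłucki, W. and Pleśniak, W. (1986) Markov's inequality and $C^\infty$ functions on sets with polynomial cusps. *Math. Ann.* **275**, 467–480.

Polyak, B. T. and Tsybakov, A. B. (1990) Optimal order of accuracy of search algorithms in stochastic optimization. *Probl. Inf. Transm.* **26**, 126–133.

Sadegh, P. (1997) Constrained optimization via stochastic approximation with a simultaneous perturbation gradient approximation. *Automatica* **33**, 889–892.

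Schüssler, H. W. (1976) A stability theorem for discrete systems. *IEEE Trans. Acoust. Speech Signal Process.* **24**, 87–89.

Soong, F. K. and Juang, B.-H. (1984) Line spectrum pair (LSP) and speech data compression. In *Proc. IEEE ICASSP*, San Diego, CA.

Spall, J. C. (1992) Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. *IEEE Trans. Autom. Control* **37**, 332–341.

Stein, E. M. (1970) *Singular Integrals and Differentiability Properties of Functions.* Princeton University Press.

Tsybakov, A. B. (2009) *Introduction to Nonparametric Estimation.* Springer, New York.

Zhang, H., Wu, W., Zhang, C., Li, Y., Zheng, C., Fang, C., Li, H. and Lin, Z. (2026) Sharp minimax rates for highly smooth strongly convex zeroth-order optimization. arXiv:2610.00276.
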